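# On the Exact Cost of Outliers in Kernel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel clustering is commonly done by a singular value decomposition of the kernel matrix (K-SVD) or by a semidefinite relaxation (SDP). Yan and Sarkar bounded the errors of both methods when $m$ arbitrary outliers are added to a high-dimensional mixture, and their bounds favour the SDP. We determine the true worst-case error of K-SVD. Let each cluster have $s$ points, let $\beta$ be the smallest eigenvalue of the between-cluster kernel matrix, and let $m$ be at most a small multiple of $s\beta$. Then an adversary can cause order $m^2/(s^2\beta^3)$ inliers to be misclassified, and no more. This holds for every configuration of a fixed number of centres, so exact recovery ends at $m\asymp s\beta^{3/2}$. For equidistant centres we find, with the exact constant, how many outliers are needed to cause $k$ errors. We also show that the SDP can misclassify $(1/2+o(1))m$ inliers on data where K-SVD misclassifies none.

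## 1 Introduction

Kernel methods cluster data through a matrix of pairwise similarities. K-SVD runs $k$-means on the leading eigenvectors of this matrix. The SDP approach first replaces the matrix by the solution of a convex relaxation of kernel $k$-means.

Both approaches are well understood on clean samples from a mixture. On the spectral side, [7, 3] study the concentration of high-dimensional kernel matrices, [1] develops an entrywise theory that covers kernel PCA, and [11] proves row-wise eigenvector bounds and exact recovery for kernel spectral clustering. The equal-size relaxation is analysed for block models in [2], for sub-gaussian mixtures in [8], and for kernels in [14].

Less is known when outliers are present. Yan and Sarkar [16] give upper bounds on the number of points misclassified by each method. Their SDP bound is the smaller one, and they point to the tightness of the Davis–Kahan theorem as evidence that the difference is real. Later papers [12, 9] design and analyse other robust algorithms. The influence function of kernel PCA, which describes infinitesimal contamination, is studied in [6]. We know of no matching lower bound for either method of [16].

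In this paper we ask how many inliers $m$ outliers can actually cause to be misclassified. The table gives the answer for $n$ points in $r$ equidistant clusters with kernel separation $\gamma$, when $m\le cn\gamma/r$ and the dimension $p$ is large.

| | Yan and Sarkar [16] | This paper |
|---|---|---|
| K-SVD is exact on the inliers | no guarantee | up to $m\asymp n\gamma^{3/2}/r$, and no further |
| K-SVD errors beyond that point | $O\big(\frac{mr}{\gamma^2}+\frac{nr\log p}{p\gamma^2}\big)$ | $\Theta\big(\frac{m^2r^2}{n^2\gamma^3}\big)$, with the asymptotic constant |
| SDP errors ($r=2$, $\gamma$ fixed, $m=o(n)$) | $O(m)$ | $(1/2+o(1))m$ in an example |

The exponent $3/2$ has a simple explanation. A well-placed outlier receives eigenvector coordinates $\gamma^{-1/2}$ times larger than those of an inlier. Its $m$ copies pass a fraction $mr/(n\gamma)$ of this to any inlier whose noise points towards them. One location can be aligned with $k$ noise vectors at strength $k^{-1/2}$. So $k$ labels flip when $m\approx\sqrt k\,n\gamma^{3/2}/r$. We prove that this attack works and that no attack does better.

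Section 2 describes the model and the algorithms, Section 3 states the results, and Section 4 proves them. The supporting lemmas are proved in the appendix.

## 2 Problem Setup

We use the model of [16]. The inliers $\mathcal I$ form $r\ge2$ clusters $C_1,\dots,C_r$ of size $s$. Put $N=rs$ and let $a(i)$ be the cluster of $i$. Then
$$Y_i=\mu_{a(i)}+w_i,\qquad w_i=W_i/\sqrt p .$$
The centres $\mu_a\in\mathbb R^p$ are distinct. All coordinates of all the $W_i$ are independent, with mean zero, variance $\sigma_{a(i)}^2\ge\Lambda^{-2}$ and sub-gaussian norm at most $\Lambda$.

An adversary sees the inliers and adds $m$ outliers $Y_o\in\mathbb R^p$, $o\in\mathcal O$. The total number of points is $n=N+m$.

The kernel is $K(x,y)=\exp(-\|x-y\|^2)$. Other bandwidths correspond to rescaling the data. Define $B\in\mathbb R^{r\times r}$ and $g(y)\in\mathbb R^r$ by
$$B_{ab}=e^{-\|\mu_a-\mu_b\|^2-\sigma_a^2-\sigma_b^2},\qquad g_a(y)=e^{-\|y-\mu_a\|^2-\sigma_a^2},$$
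and let $\beta=\lambda_{\min}(B)\in(0,1]$. We call the mixture *equidistant* if all $\sigma_a$ equal $\sigma$ and all distances between centres equal $d$. In that case $\beta$ equals the separation $\gamma=e^{-2\sigma^2}(1-e^{-d^2})$ used in [16].

Positive constants $c,C$ depend at most on $\Lambda$ and may change from line to line. With $C_0$ a large constant, put
$$\delta=C_0\sqrt{\frac{\log N}{p}},\qquad \varepsilon=\frac{1+N\delta+m}{s\beta},\qquad \tau=\frac{m}{s\beta^{3/2}}. \tag{1}$$
Our standing assumption is that $\varepsilon$ is small. We often use the consequences
$$r\delta\le\varepsilon\beta,\qquad \tau^2\beta\le\varepsilon^2,\qquad 1/\beta\le\varepsilon s. \tag{2}$$

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The standard basis of $\mathbb R^r$ is $e_1,\dots,e_r$. The affine span of the centres is $\mathcal A$, and $\Pi$ is the orthogonal projection onto $\mathcal A-\mu_1$.

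### 2.1 Two kernel clustering algorithms

Let $K_{ij}=K(Y_i,Y_j)$ be the $n\times n$ kernel matrix.

**K-SVD.** Apply $k$-means with $r$ centres to the rows of the matrix of $r$ leading orthonormal eigenvectors of $K$.

**SDP.** Do the same with $K$ replaced by a maximizer $\hat X$ of $\langle K,X\rangle$ subject to
$$X\succeq0,\qquad X\ge0,\qquad X\mathbf 1=\tfrac nr\mathbf 1,\qquad \operatorname{diag}(X)=\mathbf 1 .$$

As in [16], $k$-means is solved to optimality. Our results hold however ties are broken. The number of misclassified inliers is minimized over matchings of output clusters to true clusters. We write $\mathrm{Err}(m)$ for its largest value under K-SVD, over all positions of $m$ outliers.

## 3 Main results

We give an upper bound for K-SVD, a matching lower bound, and then exact constants. The lower bound for the SDP comes last. We start with a standard concentration statement, a variant of [16, Theorem 1].

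**Lemma 1.** *Suppose $\delta\le1$. There is an event $\mathcal E$ of probability at least $1-1/N$ on which, for all $i,j\in\mathcal I$ and $b\le r$,*
$$|\langle w_i,w_j\rangle-\sigma_{a(i)}^21_{i=j}|\le\delta,\qquad \|\Pi w_i\|\le\delta\sqrt r,\qquad |g_b(Y_i)-B_{a(i)b}|\le\delta,$$
$$|K_{ij}-B_{a(i)a(j)}|\le\delta\quad\text{whenever } i\ne j. \tag{3}$$
*Also, for each fixed $y$ and $i$, we have $|K(y,Y_i)-g_{a(i)}(y)|\le\delta$ with probability at least $1-N^{-3}$.*

The upper bound is deterministic and is not specific to the Gaussian kernel.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $K$ be any positive semidefinite matrix with unit diagonal. Suppose its inlier block satisfies (3) for some $\delta\ge0$ and some positive definite $B$ with diagonal entries at most $1$. Define $\beta,\varepsilon,\tau$ from this $B$ and $\delta$. If $\varepsilon\le c$, then K-SVD misclassifies at most*
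$$C\,\frac{m^2}{s^2\beta^3}$$
*inliers. In particular, it misclassifies none if also $m\le cs\beta^{3/2}$.*

**Remark 1.** In our notation the bound in [16, Theorem 4] is of order $mr/\beta^2+nr\log p/(p\beta^2)$. Since $\tau^2\le(\varepsilon/N)\,mr/\beta^2$, Theorem 1 improves it by a factor of order at least $N$. Corollary 1 of [16] allows order $n\beta^2/r^2$ outliers. Up to the value of the constant, K-SVD makes no errors on the inliers in that whole range.

The next theorem shows that Theorem 1 is tight on every instance.

**Theorem 2.** *For each $r$ there is $c_r>0$, depending only on $r$ and $\Lambda$, such that the following holds for all centres $\mu_1,\dots,\mu_r$. If $\varepsilon\le c_r$, then on $\mathcal E$*
$$\Big\lfloor c_r\frac{m^2}{s^2\beta^3}\Big\rfloor\ \le\ \mathrm{Err}(m)\ \le\ \Big\lfloor C\frac{m^2}{s^2\beta^3}\Big\rfloor .$$
*The lower bound is achieved by $m$ copies of one point. For equidistant mixtures, $c_r$ can be taken independent of $r$.*

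**Remark 2.** The smallest pairwise separation does not determine the answer. Take a fixed number $r$ of centres on a line with spacing $d\to0$ and equal variances. The separation is $\gamma\asymp d^2$, but $\beta\asymp d^{2(r-1)}$ by [4]. Exact recovery then ends at $m\asymp s\gamma^{3(r-1)/2}$.

For equidistant mixtures we can compute the cost of each further error. Put
$$h_k=\frac1k\max_{t\in\mathbb R^k}\ e^{-2\|t\|^2}\sum_{j=1}^k\big(e^{2\sigma t_j}-1\big),\qquad m_k=\frac{e^{\sigma^2+1/2}}{h_k}\,s\gamma^{3/2}.$$

**Theorem 3.** *Consider a sequence of equidistant mixtures with $\sigma,\Lambda$ fixed, $\gamma\to0$, $r\delta/\gamma\to0$ and $s\gamma^{3/2}\to\infty$. Let $k\ge1$ satisfy $k\gamma\to0$. Both $r$ and $k$ may grow. For each fixed $\alpha\in(0,1)$, with probability tending to one:*

1. *if $m\le(1-\alpha)m_k$, then $\mathrm{Err}(m)<k$;*
2. *if $m\ge(1+\alpha)m_k$ and $m=o(s\gamma)$, then $\mathrm{Err}(m)\ge k$.*

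Thus $m_1$ is the sharp threshold for exact recovery. Equation (6) below shows that $h_k\sim\sigma/\sqrt{ek}$ as $k\to\infty$. Solving $m=m_k$ for $k$ gives a closed form.

**Corollary 1.** *In the setting of Theorem 3, if $s\gamma^{3/2}\ll m\ll s\gamma$, then*
$$\mathrm{Err}(m)=(1+o_P(1))\ \sigma^2e^{-2\sigma^2-2}\ \frac{m^2}{s^2\gamma^3}.$$

The attack has to look at the sample.

**Corollary 2.** *For any centres, if $\varepsilon\le c$ and the outliers are independent of the inliers, then K-SVD misclassifies no inlier with probability at least $1-2/N$.*

The SDP, in contrast, is hurt by independent outliers.

**Theorem 4.** *Let $r=2$ and $W_i\sim N(0,\sigma^2I_p)$, with $\sigma$ and $d=\|\mu_1-\mu_2\|$ fixed. Let $n\to\infty$ and $p/\log^2n\to\infty$. Let $m\ge2$ be even with $m=o(n)$, and draw the outliers independently from the first mixture component. Then the SDP misclassifies $(1/2+o_P(1))m$ inliers.*

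**Remark 3.** At fixed separation, the $O(m)$ bound of [16] for the SDP is therefore optimal. Two outliers destroy its exact recovery, whereas K-SVD remains exact under a constant fraction of arbitrary outliers by Theorem 1. The cause is the equal-size constraint. The content of Theorem 4 is that neither relaxing nor rounding repairs the damage.

**Remark 4.** Our range of $m$ ends at the scale where the leading eigenspace itself can be lost. The $r$th eigenvalue of the inlier block is at most $s\beta+1+N\delta$, and more than that many copies of a remote point displace it. The experiment with varying $m$ in [16, Figure 1(b)] has $s\beta<1$ for every bandwidth. It lies outside our range and does not conflict with Remark 3.

## 4 Proof of the main results

### 4.1 A decision rule for K-SVD

Write $K_{ij}=\langle\phi_i,\phi_j\rangle$ with unit vectors $\phi_i$ in a Hilbert space. Put
$$\psi_a=\frac1s\sum_{i\in C_a}\phi_i,\qquad \xi_i=\phi_i-\psi_{a(i)},\qquad E_{\mathcal O}=\sum_{o\in\mathcal O}\phi_o\phi_o^* .$$
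Let $\Psi$ and $\Xi$ have columns $\psi_a$ and $\xi_i$, and let $\hat B=\Psi^*\Psi$.

By (3), the inlier block of $K$ is $ZBZ^T+D+R$. Here $Z$ is the $N\times r$ membership matrix, $D$ is diagonal with $D_{ii}=1-B_{a(i)a(i)}\in[0,1]$, and $\|R\|_\infty\le\delta$. The projection $J=I-ZZ^T/s$ commutes with $D$ and satisfies $JZ=0$. Hence
$$\hat B=B+Z^T(D+R)Z/s^2,\qquad \Xi^*\Psi=JRZ/s,\qquad \Xi^*\Xi=DJ+JRJ .$$
It follows that
$$\|\hat B-B\|\le\varepsilon\beta,\quad \|\Xi^*\Psi\|_\infty\le2\delta,\quad \|JRJ\|_\infty\le4\delta,\quad \|\Xi\|^2\le1+N\delta. \tag{4}$$

For $i\in C_a$ define
$$\Gamma_i=\max_{b\ne a}\ \frac1s(e_b-e_a)^T\hat B^{-2}\Psi^*E_{\mathcal O}\xi_i,\qquad Q_i=\frac{\|E_{\mathcal O}\xi_i\|}{s\beta^{3/2}} .$$
Since $\|\hat B^{-2}\Psi^*\|=\lambda_{\min}(\hat B)^{-3/2}$, we have $|\Gamma_i|\le CQ_i$.

**Lemma 2.** *Under the assumptions of Theorem 1, the output clusters can be numbered so that each inlier $i$ is*

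- *labelled correctly if $\Gamma_i<1-C\sqrt\varepsilon\,(1+Q_i)$;*
- *labelled wrongly if $\Gamma_i>1+C\sqrt\varepsilon\,(1+Q_i)$.*

*Here $C$ is absolute.*

For the Gaussian kernel the rule becomes explicit. Let $\phi$ be its feature map, and let $\Psi_0$ have columns $e^{-\sigma_a^2}\phi(\mu_a)$. Then $\Psi_0^*\Psi_0=B$ and $\Psi_0^*\phi(y)=g(y)$. Put
$$v(y)=\beta^{3/2}B^{-2}g(y).$$

**Lemma 3.** *Assume $\mathcal E$ and $\varepsilon\le c$, and let $S\subset\mathcal I$ have $|S|\le1/\beta$. There are orthonormal vectors $\nu_i\in\mathbb R^p$, $i\in S$, with $\Pi\nu_i=0$ and not depending on the outliers, with the following property. For $i\in S\cap C_a$ put*
$$q_i(y)=g_a(y)\big(e^{2\sigma_a\langle y-\mu_a,\nu_i\rangle}-1\big).$$
*Then Lemma 2 holds for $i\in S$, with a larger $C$, when $\Gamma_i$ and $Q_i$ are replaced by*
$$\Gamma_i^0=\max_{b\ne a}\frac{1}{s\beta^{3/2}}\sum_{o}q_i(Y_o)\big(v_b(Y_o)-v_a(Y_o)\big),\qquad Q_i^0=\frac1{s\beta^{3/2}}\sum_o|q_i(Y_o)| .$$

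### 4.2 Proof of Theorem 1 and Corollary 2

Let $\mathcal M$ be the set of wrongly labelled inliers under the numbering of Lemma 2. Since $|\Gamma_i|\le CQ_i$, every $i\in\mathcal M$ has $Q_i\ge c_1$ for an absolute $c_1>0$.

We count these points with a Bessel inequality for nearly orthogonal vectors. Let $\Xi_{\mathcal M}$ consist of the columns indexed by $\mathcal M$. By (4), $\|\Xi_{\mathcal M}\|^2\le1+4\delta|\mathcal M|$. Also $\|E_{\mathcal O}\|_F\le\operatorname{tr}E_{\mathcal O}=m$. Therefore
$$c_1^2|\mathcal M|\le\frac{\|E_{\mathcal O}\Xi_{\mathcal M}\|_F^2}{s^2\beta^3}\le\tau^2(1+4\delta|\mathcal M|)\le\tau^2+4\varepsilon^3|\mathcal M| .$$
For small $\varepsilon$ this gives $|\mathcal M|\le C\tau^2$, which is Theorem 1.

By (2), $|\mathcal M|\le C\varepsilon^3s<s$. Any other matching of clusters makes at least $2s-|\mathcal M|$ errors. So $|\mathcal M|$ is exactly the number of misclassified inliers, and Lemmas 2 and 3 can also be used for lower bounds.

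For Corollary 2, condition on the outliers and apply the last statement of Lemma 1 to the at most $N^2$ pairs $(o,i)$. With probability at least $1-1/N$, all of them satisfy $|\langle\phi_o,\xi_i\rangle|\le2\delta$. Then $Q_i\le2\delta\tau\le2\varepsilon^2<c_1$ for every $i$. ∎

### 4.3 Proof of Theorem 2

The adversary needs a location where the weakest eigenfunction is large. The next lemma provides one, however close the centres are.

**Lemma 4.** *For each $r$ there is $\kappa_r>0$ with the following property. For any $r$ centres and any $f$ in the span of $\phi(\mu_1),\dots,\phi(\mu_r)$, there is $x\in\mathcal A$ within distance $1$ of some centre such that $|\langle f,\phi(x)\rangle|\ge\kappa_r\|f\|$.*

The upper bound in Theorem 2 is Theorem 1. For the lower bound, let $k=\lfloor c_r\tau^2\rfloor$ with $c_r\le1$, and assume $k\ge1$. By (2), $\beta\le c_r$ and $k\le1/\beta\le s$.

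*Choosing a base point.* We claim that there are $x\in\mathcal A$ and $a\ne b$ with
$$\|x-\mu_a\|\le1,\qquad |v_b(x)-v_a(x)|\ge\kappa:=\kappa_r/(2\sqrt r). \tag{5}$$
Let $u$ be a unit eigenvector of $B$ with eigenvalue $\beta$. Then $f=\Psi_0u/\sqrt\beta$ has norm one, and $\langle u,v(x)\rangle=\langle f,\phi(x)\rangle$. Lemma 4 gives $x$ and $a$ with $\|x-\mu_a\|\le1$ and $\|v(x)\|\ge\kappa_r$. On the other hand,
$$v(x)^TBv(x)=\beta^3\|B^{-3/2}\Psi_0^*\phi(x)\|^2\le\beta .$$
The entries of $B$ are positive and its diagonal is at least $c$. If the coordinates of $v(x)$ were all nonnegative or all nonpositive, the left side would be at least $c\kappa_r^2$. That is impossible when $c_r$ is small. So the largest and smallest coordinates differ by at least $\|v(x)\|_\infty\ge\kappa_r/\sqrt r$, and one of them supplies $b$ in (5).

For an equidistant mixture, take $u=(e_1-e_2)/\sqrt2$ and apply Lemma 4 to the two centres $\mu_1,\mu_2$. This gives (5) with $\kappa=\kappa_2$.

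*The attack.* Choose any $S\subset C_a$ of size $k$ and take the $\nu_i$ of Lemma 3. Put every outlier at
$$y=x\pm k^{-1/2}\sum_{i\in S}\nu_i,$$
where the sign is that of $v_b(x)-v_a(x)$. Then $g(y)=e^{-1}g(x)$ and $v(y)=e^{-1}v(x)$. For each $i\in S$,
$$q_i(y)=q:=e^{-1}g_a(x)\big(e^{\pm2\sigma_a/\sqrt k}-1\big),\qquad |q|\ge c/\sqrt k .$$
Hence $Q_i^0=\tau|q|\ge c/\sqrt{c_r}$ and $\Gamma_i^0\ge e^{-1}\kappa\,Q_i^0$. Since $\varepsilon\le c_r$, taking $c_r$ small in terms of $\kappa$ and $\Lambda$ gives $\Gamma_i^0>1+C\sqrt\varepsilon(1+Q_i^0)$. All $k$ points of $S$ are misclassified. ∎

### 4.4 Proof of Theorem 3

Work on $\mathcal E$ and put $L=e^{-\sigma^2-1/2}$, so that $m/m_k=\tau Lh_k$.

*Two estimates.* For $t\in\mathbb R^k$, Taylor's theorem and Cauchy–Schwarz give
$$\sum_j|e^{2\sigma t_j}-1|\le\sum_j\big(e^{2\sigma|t_j|}-1\big)\le2\sigma\sqrt k\,\|t\|+2\sigma^2\|t\|^2e^{2\sigma\|t\|}.$$
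The function $2\rho e^{-2\rho^2}$ has maximum $e^{-1/2}$ at $\rho=1/2$. Using $t_j=1/(2\sqrt k)$ for the lower bound, we obtain
$$\sigma\sqrt{k/e}\le kh_k\le\sigma\sqrt{k/e}+C,\qquad e^{-\|t\|^2}\sum_j|e^{2\sigma t_j}-1|\le C\sqrt k. \tag{6}$$
In particular $m_k=O(s\gamma\sqrt{k\gamma})=o(s\gamma)$, so $\varepsilon\to0$ in both parts of the theorem.

Next, $e_b-e_a$ is an eigenvector of $B$ with eigenvalue $\gamma$, so $v_b-v_a=(g_b-g_a)/\sqrt\gamma$. Here $\sqrt\gamma\sim e^{-\sigma^2}d$. The Gaussian has a bounded Hessian, so uniformly in $x,a,b$,
$$g_a(x)\big(v_b(x)-v_a(x)\big)=2e^{-\sigma^2}e^{-2\|x-\mu_a\|^2}\Big\langle x-\mu_a,\frac{\mu_b-\mu_a}d\Big\rangle+o(1). \tag{7}$$
This is at most $L+o(1)$ in absolute value. It equals $L+o(1)$ at $x_{ab}=\mu_a+(\mu_b-\mu_a)/(2d)$.

Given a set $S$ of $k$ inliers, write any point as $y=x+\sum_{i\in S}t_i\nu_i+z$. Here $x\in\mathcal A$, and $z$ is orthogonal to $\mathcal A-\mu_1$ and to all the $\nu_i$. For $i\in S\cap C_a$,
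$$q_i(y)\big(v_b(y)-v_a(y)\big)=e^{-2\|t\|^2-2\|z\|^2}\big(e^{2\sigma t_i}-1\big)\,g_a(x)\big(v_b(x)-v_a(x)\big). \tag{8}$$

*Part 1.* Suppose some placement of the outliers causes a set $S$ of $k$ inliers to be misclassified. Sum (8) over $i\in S$, with the maximizing $b$ for each $i$, and then over the outliers. By (7) and the definition of $h_k$,
$$\sum_{i\in S}\Gamma_i^0\le\tau(L+o(1))\,kh_k\le(1-\alpha+o(1))k .$$
By (6), $\sum_{i\in S}Q_i^0\le C\tau\sqrt k=O(k)$. Lemma 3 therefore requires $\sum_{i\in S}\Gamma_i^0\ge(1-o(1))k$, a contradiction.

*Part 2.* Take $S\subset C_1$ of size $k$, $x=x_{12}$ and $z=0$. By passing to subsequences, we may assume that $k\to\infty$ or that $k$ is constant.

- If $k\to\infty$, give every outlier the coordinates $t_i=1/(2\sqrt k)$.
- If $k$ is constant, take a maximizer $t$ in the definition of $h_k$ and divide the outliers as evenly as possible among its $k$ cyclic shifts. Rounding is negligible because $m\to\infty$.

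In both cases (6)–(8) give $\Gamma_i^0\ge(1-o(1))\tau Lh_k$ and $Q_i^0=O(\tau h_k)$ for all $i\in S$. Since $\tau Lh_k\ge1+\alpha$, Lemma 3 shows that all of $S$ is misclassified. ∎

### 4.5 Proof of Theorem 4

Notation introduced here is local to this proof and Appendix E. Put $k=m/2$. Let $z_i=1$ on the set $P$ of the $s+2k$ points drawn from the first component, and $z_i=-1$ on the other $s$ points.

Let $\bar\phi_\pm$ be the means of $\phi(Y)$ under the two components. Put
$$\zeta_i=\phi(Y_i)-\bar\phi_{z_i},\qquad \lambda=\|\bar\phi_+-\bar\phi_-\|^2,\qquad \ell_i=z_i\langle\zeta_i,\bar\phi_+-\bar\phi_-\rangle .$$
Then $\lambda\to2\gamma>0$. Let $R_{ij}=\langle\zeta_i,\zeta_j\rangle1_{i\ne j}$, $\omega=\|R\|+\|Rz\|_\infty$ and $H=\max_i|\ell_i|$. Let $S$ be the $k$ points of $P$ with the smallest $\ell_i$, and let $\ell_*=\max_{i\in S}\ell_i$.

**Lemma 5.** *We have $H=o_P(1)$. There is a deterministic $\chi\to0$ such that $\omega=o_P(n\chi)$ and only $o_P(k)$ points of $P\setminus S$ satisfy $\ell_i\le\ell_*+\chi$.*

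*The SDP moves $S$ to the other cluster.* The constraints imply that $2\hat X-\mathbf 1\mathbf 1^T$ is the Gram matrix $UU^T$ of unit vectors $u_i$ with $\sum_iu_i=0$. Write $\sum_{i\in P}u_i=Te$ with $T\ge0$ and $\|e\|=1$. Put
$$t_i=1-z_i\langle u_i,e\rangle\in[0,2],\qquad \theta=\sum_{i\notin P}t_i=s-T .$$
Then $\sum_{i\in P}t_i=2k+\theta$. Expanding $\|\sum_i\phi(Y_i)\otimes u_i\|^2$ gives
$$\langle K,UU^T\rangle=\lambda T^2+2T\sum_i(1-t_i)\ell_i+\langle R,UU^T\rangle+\sum_i\|\zeta_i\|^2 .$$
The vector $u_i-z_ie$ has squared norm $2t_i$ and component $-z_it_i$ along $e$. Hence
$$|\langle R,UU^T\rangle-z^TRz|\le2\omega\sum_it_i .$$

The balanced partition obtained by moving $S$ is feasible. It has $t_i^*=2\cdot1_{i\in S}$ and $T=s$. Since $T^2-s^2\le-s\theta$, optimality of $\hat X$ yields
$$0\le-\lambda s\theta+2nH\theta-2s\sum_i(t_i-t_i^*)\ell_i+8\omega k+4\omega\theta .$$
For $i\in S$ we have $(t_i-2)(\ell_i-\ell_*)\ge0$. Subtracting $\ell_*$ on $P$ therefore gives
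$$\sum_i(t_i-t_i^*)\ell_i\ge\sum_{i\in P\setminus S}t_i(\ell_i-\ell_*)-2H\theta .$$
Combining the last two displays,
$$(\lambda s-2nH-4sH-4\omega)\,\theta+2s\sum_{i\in P\setminus S}t_i(\ell_i-\ell_*)\le8\omega k .$$
By Lemma 5 the coefficient of $\theta$ is $(1-o_P(1))\lambda s$, so $\theta=o_P(k)$. Splitting the sum at $\ell_*+\chi$ gives $\sum_{P\setminus S}t_i=o_P(k)$. Finally, $\sum_S(2-t_i)=\sum_{P\setminus S}t_i-\theta$. Thus
$$\sum_i|t_i-t_i^*|=o_P(k). \tag{9}$$

*Rounding does not move it back.* We have $\sum_i\|u_i-z_ie\|^2=O_P(k)=o_P(n)$, so $\|U^TU/n-ee^T\|=o_P(1)$. The two leading eigenvectors of $\hat X$ therefore span the same space as the orthogonal vectors $\mathbf 1$ and $Ue'$, where $e'=e+o_P(1)$ is the leading eigenvector of $U^TU$.

After a rotation and scaling, the rows given to $k$-means are $(1,\ z_i(1-t_i)+o_P(1))$, uniformly in $i$. Their total squared distance from the points $(1,z_i)$ is $o_P(n)$, so the optimal centres are $(1,\pm1)+o_P(1)$. Points with $t_i\le1/2$ stay with their component, and points with $t_i\ge3/2$ join the other one.

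By (9), the set of points that switch differs from $S$ in $o_P(k)$ elements. By exchangeability, the expected number of outliers in $S$ is $km/(s+m)=o(k)$. So $(1+o_P(1))k$ inliers are misclassified. ∎

## 5 Conclusion

While the number of outliers is small compared with the eigengap $s\beta$, the worst-case error of K-SVD has order $m^2/(s^2\beta^3)$. For equidistant centres we have its exact asymptotics. The linear dependence on $m$ in the SDP bound of [16] is real, so at fixed separation and $m=o(n)$ the two-cluster comparison favours K-SVD.

Our constant $c_r$ for general centres comes from compactness and is not explicit. Theorem 4 does not address how the SDP error depends on a vanishing separation. We have not treated the centred and normalized variants of K-SVD.

## References

[1] E. Abbe, J. Fan and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.* 50, 2022.

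[2] A. A. Amini and E. Levina. On semidefinite relaxations for the block model. *Ann. Statist.* 46, 2018.

[3] A. A. Amini and Z. S. Razaee. Concentration of kernel matrices with application to kernel spectral clustering. *Ann. Statist.* 49, 2021.

[4] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 2021.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] M. Debruyne, M. Hubert and J. Van Horebeek. Detecting influential observations in kernel PCA. *Comput. Statist. Data Anal.* 54, 2010.

[7] N. El Karoui. On information plus noise kernel random matrices. *Ann. Statist.* 38, 2010.

[8] Y. Fei and Y. Chen. Hidden integrality of SDP relaxations for sub-Gaussian mixture models. *COLT*, 2018.

[9] S. Jana, K. Yang and S. Kulkarni. Adversarially robust clustering with optimality guarantees. arXiv:2306.09977.

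[10] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.

[11] Z. Lin, G. Pan, Z. Zhang and Y. Zhou. Multi-kernel spectral clustering: entrywise eigenvector perturbation bounds and exact recovery. arXiv:2608.08704.

[12] P. R. Srivastava, P. Sarkar and G. A. Hanasusanto. A robust spectral clustering algorithm for sub-Gaussian mixture models with outliers. *Oper. Res.* 71, 2023.

[13] G. W. Stewart and J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

[14] L. C. Vankadara and D. Ghoshdastidar. On the optimality of kernels for high-dimensional clustering. arXiv:1912.00458.

[15] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[16] B. Yan and P. Sarkar. On robustness of kernel clustering. *NIPS*, 2016. arXiv:1606.01869.

# Appendix

## A Proof of Lemma 1

Fix $t\le1$ and a unit vector $u$. By the inequalities of Bernstein and Hoeffding [15], each of the events
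$$|\langle w_i,w_j\rangle-\sigma_{a(i)}^21_{i=j}|>t,\qquad |\langle w_i,u\rangle|>t$$
has probability at most $Ce^{-cpt^2}$. Take $t=\delta/C_1$. Use a union bound over $i$ and $j$, with $u$ ranging over the directions $\mu_a-\mu_b$ and over an orthonormal basis of $\mathcal A-\mu_1$. There are $O(N^3)$ events, so their total probability is at most $1/N$ when $C_0/C_1$ is large.

Outside these events, let $i\ne j$ belong to clusters whose centres are at distance $d$. Then $\|Y_i-Y_j\|^2$ differs from $d^2+\sigma_{a(i)}^2+\sigma_{a(j)}^2$ by at most $4t(1+d)$. So the error in $K_{ij}$ is at most $4t(1+d)e^{4(1+d)-d^2}\le\delta$, uniformly in $d$, if $C_1$ is large.

The same calculation for $\|y-Y_i\|^2$, with $u$ in the direction of $y-\mu_{a(i)}$, gives the statement for fixed $y$. The case $y=\mu_b$ gives the bound on $g_b(Y_i)$. ∎

## B Proof of Lemma 2

We describe the leading eigenspace as a graph over the unperturbed one, a classical device [13]. The argument that locates the $k$-means centres is also standard; see [10]. All constants in this proof are absolute.

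**Step 1: the leading eigenspace.** Let $\Phi$ have columns $\phi_1,\dots,\phi_n$. The $\xi_i$ sum to zero on each cluster, so
$$\Sigma:=\Phi\Phi^*=s\Psi\Psi^*+E,\qquad E=\Xi\Xi^*+E_{\mathcal O}\succeq0,\qquad \|E\|\le\varepsilon s\beta .$$
Thus $\lambda_r(\Sigma)\ge(1-\varepsilon)s\beta$ and $\lambda_{r+1}(\Sigma)\le\varepsilon s\beta$. Every $f$ in the leading $r$-dimensional eigenspace $\mathcal V$ satisfies
$$\|\Psi^*f\|^2\ge(1-2\varepsilon)\beta\|f\|^2 .$$
Hence there is a linear map $V:\mathbb R^r\to\mathcal V$ with $\Psi^*V=I$ and $\|V\|^2\le2/\beta$.

Put $V_0=\Psi\hat B^{-1}$, so that $\|V_0\|^2\le2/\beta$. The operator $P=V_0\Psi^*$ is the orthogonal projection onto the range of $\Psi$, and $PV=V_0$.

Invariance of $\mathcal V$ gives $s\Psi+EV=\Sigma V=VM$ for some $r\times r$ matrix $M$. Applying $\Psi^*$ shows that
$$M=s\hat B(I+A),\qquad A=V_0^*EV/s,\qquad \|A\|\le2\varepsilon .$$
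Applying $I-P$ shows that $V=V_0+(I-P)EVM^{-1}$. Therefore
$$\|M^{-1}\|\le\frac2{s\beta},\qquad \|M^{-1}-s^{-1}\hat B^{-1}\|\le\frac{C\varepsilon}{s\beta},\qquad \|V-V_0\|\le\frac{C\varepsilon}{\sqrt\beta}. \tag{10}$$

**Step 2: individual rows.** The leading eigenvectors of $K=\Phi^*\Phi$ span the column space of $F=\Phi^*V$. The rows of $F$ are $F_i=V^*\phi_i$. For an inlier, $F_i=e_{a(i)}+\Delta_i$, where
$$\Delta_i=V^*\xi_i=V_0^*\xi_i-M^{-T}V^*EP\xi_i+M^{-T}V^*\Xi\Xi^*\xi_i+M^{-T}V^*E_{\mathcal O}\xi_i .$$

Put $\rho=\delta\sqrt r/\beta\le\varepsilon/\sqrt r$. By (4), $\|\Psi^*\xi_i\|\le2\delta\sqrt r$. So the first term, which equals $\hat B^{-1}\Psi^*\xi_i$, is $O(\rho)$. Also $\|P\xi_i\|=O(\rho\sqrt\beta)$, so the second term is $O(\varepsilon\rho)$.

For the third term, $\Xi^*\xi_i$ is the $i$th column of $JD+JRJ$, and $\Xi J=\Xi$. Since $\|V^*\Xi\|^2\le2\varepsilon s$,
$$V^*\Xi\Xi^*\xi_i=D_{ii}\Delta_i+O\big(\sqrt{\varepsilon s}\cdot\delta\sqrt N\big).$$
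As $\|M^{-1}\|\le2/(s\beta)\le2\varepsilon$, the third term is $O(\varepsilon\|\Delta_i\|+\rho)$.

By (10), the fourth term is $s^{-1}\hat B^{-2}\Psi^*E_{\mathcal O}\xi_i+O(\varepsilon Q_i)$. Absorbing $\varepsilon\|\Delta_i\|$ on the left gives
$$\|\Delta_i\|\le C(\rho+Q_i),\qquad \max_{b\ne a(i)}(e_b-e_{a(i)})^T\Delta_i=\Gamma_i+O\big(\varepsilon(1+Q_i)\big). \tag{11}$$

**Step 3: the $k$-means step.** The orthonormal eigenvector matrix is $F(F^TF)^{-1/2}$, up to a rotation. So K-SVD is $k$-means on the $F_i$ in the norm $\|x\|_G^2=x^TGx$, where
$$G=s(F^TF)^{-1}=(I+V^*EV/s)^{-1}=I+O(\varepsilon).$$
By (11) and (2),
$$\sum_{i\in\mathcal I}\|\Delta_i\|^2\le C\big(N\rho^2+\tau^2\|\Xi\|^2\big)\le C\varepsilon^2s .$$
Each outlier has $\|F_o\|^2\le2/\beta$, and $m/\beta\le\varepsilon s$. Thus the centres $e_1,\dots,e_r$ have cost $O(\varepsilon s)$, and so does any optimal set of centres $\mathcal C$. For each $a$,
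$$s\operatorname{dist}(e_a,\mathcal C)^2\le2\sum_{i\in C_a}\big(\|\Delta_i\|^2+\operatorname{dist}(F_i,\mathcal C)^2\big)=O(\varepsilon s).$$
We can therefore number the optimal centres so that $c_a=e_a+O(\sqrt\varepsilon)$. For $i\in C_a$ and $b\ne a$,
$$\begin{aligned}\|F_i-c_a\|_G^2-\|F_i-c_b\|_G^2&=2(c_b-c_a)^TGF_i+\|c_a\|_G^2-\|c_b\|_G^2\\&=2\big((e_b-e_a)^T\Delta_i-1\big)+O\big(\sqrt\varepsilon(1+\|\Delta_i\|)\big).\end{aligned}$$
An optimal solution assigns each point to a nearest centre, so (11) completes the proof. ∎

## C Proof of Lemma 3

*The vectors $\nu_i$.* For $i\in S$ put $\tilde w_i=(I-\Pi)w_i/\sigma_{a(i)}$. By Lemma 1 and $r\delta\le1$, their Gram matrix $G$ satisfies $\|G-I\|_\infty\le C\delta$. Hence $\|G-I\|\le C\delta|S|\le C\varepsilon$.

Take the symmetric orthogonalization $\nu_i=\sum_j(G^{-1/2})_{ji}\tilde w_j$. Then $\|\tilde w_i-\nu_i\|$ is the norm of the $i$th column of $G^{1/2}-I$. Since $|\sqrt x-1|\le|x-1|$, this is at most the norm of the $i$th column of $G-I$. So
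$$\|w_i-\sigma_{a(i)}\nu_i\|\le C\delta\big(\sqrt{|S|}+\sqrt r\big)\le C\varepsilon\sqrt\beta .$$

*Replacing $\xi_i$.* Lemma 1 gives $\|\Psi_0^*\Psi-B\|\le r\delta$. Expanding $(\Psi-\Psi_0)^*(\Psi-\Psi_0)$ and using (4) gives $\|\Psi-\Psi_0\|^2\le3\varepsilon\beta$. The map $\phi$ is $\sqrt2$-Lipschitz, so for $i\in S\cap C_a$,
$$\xi_i=\phi(\mu_a+\sigma_a\nu_i)-e^{-\sigma_a^2}\phi(\mu_a)+O(\sqrt{\varepsilon\beta}).$$
Taking inner products gives $\langle\phi(y),\xi_i\rangle=q_i(y)+O(\sqrt{\varepsilon\beta})$, uniformly in $y\in\mathbb R^p$.

*Replacing $\hat B$.* We have $\hat B^{-1}=(I+A')B^{-1}$ with $A'=\hat B^{-1}(B-\hat B)$ and $\|A'\|\le2\varepsilon$. Also $\|B^{-1}\Psi_0^*\|=\beta^{-1/2}$. Hence
$$\|\hat B^{-2}\Psi^*-B^{-2}\Psi_0^*\|\le\|\hat B^{-2}\|\,\|\Psi-\Psi_0\|+C\varepsilon\beta^{-3/2}\le C\sqrt\varepsilon\,\beta^{-3/2}.$$
So $\beta^{3/2}\hat B^{-2}\Psi^*\phi(y)=v(y)+O(\sqrt\varepsilon)$, where $\|v(y)\|\le1$.

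Now use $E_{\mathcal O}\xi_i=\sum_o\langle\phi_o,\xi_i\rangle\phi_o$ and $\tau\sqrt{\varepsilon\beta}\le\varepsilon^{3/2}$. We obtain $Q_i\le Q_i^0+C$ and $|\Gamma_i-\Gamma_i^0|\le C\sqrt\varepsilon(1+Q_i^0)$. The claim follows from Lemma 2. ∎

## D Proof of Lemma 4

The idea that coalescing Gaussians converge to polynomials times a Gaussian is familiar from the flat limit of kernels; see [4].

Identify $\mathcal A$ with $\mathbb R^D$, where $D<r$. It suffices to treat each $D$ separately. Use the feature map
$$\phi(x)=e^{-\|x\|^2}\bigoplus_{j\ge0}\sqrt{2^j/j!}\ x^{\otimes j},$$
and let $\mathcal H$ be the closed span of its values. For $f\in\mathcal H$, the function $f(x)=\langle f,\phi(x)\rangle$ is real analytic and determines $f$. It tends to zero at infinity, uniformly over any relatively compact set of $f$'s.

*Claim.* For each $R\ge1$, the set of all $f=\sum_{a\le r}c_a\phi(\mu_a)$ with $\|f\|\le1$ and all $\|\mu_a\|\le R$ is relatively compact.

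For a multi-index $\alpha$, put $M_\alpha=\sum_ac_ae^{-\|\mu_a\|^2}\mu_a^\alpha$. The degree-$j$ part of $f$ has $D^j$ entries, each of the form $\sqrt{2^j/j!}\,M_\alpha$ with $|\alpha|=j$. So the finitely many $M_\alpha$ with all $\alpha_l<r$ are bounded by a constant $C(r)$.

Suppose instead that $\alpha_l\ge r$. The monic polynomial $\prod_a(x_l-\mu_{a,l})$ vanishes at all the centres, and the absolute values of its coefficients sum to at most $(1+R)^r$. Hence
$$|M_\alpha|\le(1+R)^r\max_{|\alpha'|<|\alpha|}|M_{\alpha'}| .$$
By induction, $|M_\alpha|\le C(r)(1+R)^{r|\alpha|}$. The squared norm of the degree-$j$ part is then at most $C(r)^2\big(2D(1+R)^{2r}\big)^j/j!$, which is summable in $j$. Each degree is finite-dimensional, so the claim follows.

Now suppose the lemma fails. Then there are configurations of centres, and unit vectors $f_n$ in their spans, such that $f_n\to0$ uniformly on the unit balls about the centres. Pass to a subsequence along which each distance between centres either stays bounded or tends to infinity. This splits the centres into groups and splits $f_n$ into pieces $f_{n,1},f_{n,2},\dots$.

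Along a further subsequence, we may assume that $f_{n,1}$ has the largest norm $A_n$. Then $A_n\ge1/r$. Translate so that one centre of the first group is the origin. By the claim, a subsequence of $f_{n,1}/A_n$ converges to a unit vector $f_\infty$.

Each other piece, divided by $A_n$, is a member of a relatively compact set translated by a vector tending to infinity. It therefore tends to zero pointwise. Thus $f_\infty$ vanishes on the unit ball. By analyticity $f_\infty=0$, a contradiction. ∎

## E Proof of Lemma 5

Constants here may depend on $d$ and $\sigma$.

*Bounds on $H$ and $\omega$.* A centred $L$-Lipschitz function of a standard Gaussian vector is sub-gaussian with variance proxy $L^2$ [5, Theorem 5.5]. So for fixed $f$, the variable $\langle\zeta_i,f\rangle$ has variance proxy $2\sigma^2\|f\|^2/p$. Also $\|\zeta_i\|\le2$. Union bounds, after conditioning on $\zeta_i$ for the $i$th entry of $Rz$, give
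$$H=O_P\big(\sqrt{\log n/p}\big),\qquad \|Rz\|_\infty=O_P\big(\sqrt{n\log n/p}\big).$$

For the operator norm, use $\|R\|^4\le\sum_{i,j}(R^2)_{ij}^2$. Each diagonal term has expectation at most $Cn^2/p^2$.

For $i\ne j$, condition on $\zeta_i$ and $\zeta_j$. Then $(R^2)_{ij}=\sum_{l\ne i,j}R_{il}R_{lj}$ is a sum of independent terms with total variance at most $Cn/p^2$. Its conditional mean is $\langle\zeta_i,\Omega\zeta_j\rangle$, where $\Omega=\sum_{l\ne i,j}\mathbb E\zeta_l\zeta_l^*$ has norm at most $Cn/p$. This conditional mean has second moment at most $Cn^2/p^3$. Hence $\mathbb E\|R\|^4\le C(n^3/p^2+n^4/p^3)$, and
$$\omega/n=O_P\big(p^{-1/2}(n^{-1/4}+p^{-1/4})\big).$$
Since $p/\log^2n\to\infty$, we can choose $\chi$ with $\omega=o_P(n\chi)$ and $\chi\sqrt{p\log n}\to0$.

*Few values lie just above $\ell_*$.* For a point of $P$, let $x=\sigma G/\sqrt p$ be the component of its noise along $\mu_1-\mu_2$, where $G\sim N(0,1)$. Let $w^\perp$ be the rest of the noise. With $\eta=(1+2\sigma^2/p)^{-1}$, a Gaussian integral gives
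$$\ell=\text{const}+\eta^{p/2}e^{-\eta\|w^\perp\|^2}\big(e^{-\eta x^2}-e^{-\eta(x+d)^2}\big).$$
This is a nonconstant analytic function of the noise, so its distribution function $F$ is continuous. For large $n$, we have $\partial\ell/\partial x\ge c$ whenever $|G|\le4\sqrt{\log n}$ and $\|w^\perp\|^2\le2\sigma^2$.

The event $\{|G|\le3\sqrt{\log n},\ \|w^\perp\|^2\le2\sigma^2\}$ has probability at least $1-n^{-2}$. On it, decreasing $G$ by $C\chi\sqrt p=o(1/\sqrt{\log n})$ decreases $\ell$ by at least $\chi$. This shift changes the Gaussian density by a factor $1+o(1)$. So, uniformly in $u$,
$$F(u+\chi)\le(1+o(1))F(u)+n^{-2}.$$

The variable $F(\ell_*)$ is the $k$th of $s+m$ uniform order statistics, so it is $O_P(k/n)$. Given $S$ and $\ell_*$, the values on $P\setminus S$ are independent draws from $F$ conditioned to exceed $\ell_*$. The conditional expected number of them that are at most $\ell_*+\chi$ is therefore at most
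$$n\,\frac{o(1)F(\ell_*)+n^{-2}}{1-F(\ell_*)}=o_P(k).$$
Markov's inequality completes the proof. ∎
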